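# On Optimal Batch Size under Pareto and Lognormal Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider MDS-coded computing in which workers execute their tasks in synchronized batches and the computing units of a batch take i.i.d. times. For shifted exponential service and many workers, Saha, Soljanin, and Whiting argued that the best batch size is the smallest or the largest one. We prove this rule for heavy-tailed service, in the same many-worker limit. It holds at every code rate in $(0,1)$ and every task size, even if batches may be unequal. It covers every lognormal distribution, every Pareto distribution with finite mean, and a general class of gamma convolutions containing both. The underlying theorem is that, in this class, every quantile of the sample mean is strictly quasi-concave in the sample size. We also optimize the rate and the batch size jointly for long jobs. The optimal strategy changes at Pareto index $\alpha^*\approx1.48$ and at lognormal parameter $\sigma^*\approx1.11$.

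## I. Introduction

A job that is spread over many workers waits for the slowest of them [2]. Erasure coding shortens the wait, because with an $(n,k)$ code the fastest $k$ of $n$ workers suffice [3]. The best code rate $R=k/n$ depends strongly on the service time distribution, and in particular on its tail [4], [5].

Tasks are often executed in batches [6], [7], which makes the batch size a second design parameter. Saha, Soljanin, and Whiting [1] showed that replication favors the smallest batches and splitting the largest. For intermediate rates, shifted exponential service, and $n\to\infty$, they used a normal approximation to argue that one of these two extremes is still optimal. Such a rule replaces a search over batch sizes by one comparison. They also found that it fails for bi-modal service.

Stragglers are most costly when service times are heavy-tailed, and there the question was left open. It asks how a quantile of a sample mean depends on the sample size, for distributions whose sums have no usable closed form. Comparisons of sample means are known for symmetric log-concave laws [8] and for gamma laws [9], [10]. They are also known for Pareto and related laws with infinite mean, where averaging raises every quantile [11], [12]. For lognormal sums, [13] describes the shape of the quantiles at extreme levels. For skewed laws with finite mean, a quantile can first rise and then fall. We know of no earlier result that determines this shape at all levels for Pareto or lognormal sums.

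Here, we prove that such a quantile can never fall and then rise. The proof has two parts. First, a steepest descent formula, of the kind Kwaśnicki [16] used in fluctuation theory, reduces the claim for all rates and batch sizes to the log-concavity of one function. This function comes from Thorin's representation of the service time as a gamma convolution [14], [15]. Second, we prove the log-concavity for Pareto and lognormal laws by a nonlocal maximum principle. Our results are for large $n$. We do not settle small $n$ or Weibull service.

Sec. II gives the model, and Sec. III states the problem and summarizes the results. Sec. IV solves the problem for the general class. Secs. V and VI show that the class contains the Pareto and lognormal distributions.

## II. Distributed System Model

<u>Job and Task Size:</u> We use the model of [1]. A job of $J=nl$ computing units (CUs) runs on $n$ workers, where $l$ is the job scale factor. Under an $(n,k)$ MDS code, each worker receives a task of $s=J/k=l/R$ CUs.

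<u>Task Batching Schemes:</u> A *schedule* is a list of positive integers $b_1,\dots,b_G$ with sum $s$. In generation $g$, all workers start a batch of $b_g$ CUs. When $k$ of them finish, the others abandon the batch and the next generation begins. The two extreme schedules are *unit batches* $(1,\dots,1)$ and the *single batch* $(s)$.

<u>Service Time PDF and Scaling:</u> CU times are i.i.d. copies of $X$, with mean $\mu\le\infty$. A batch of $b$ CUs takes time $Y^b=X_1+\dots+X_b$.

We call $X$ a *generalized gamma convolution* (GGC) with shift $\Delta\ge0$ if $\mathbb E e^{-\zeta(X-\Delta)}=e^{-\phi(\zeta)}$ for $\zeta>0$, where
$$
\phi(\zeta)=\int_0^\infty\log\Big(1+\frac\zeta u\Big)\,dU(u)=\int_0^\infty\frac{\zeta\,U(u)}{u(\zeta+u)}\,du<\infty. \tag{1}
$$
Here $U\not\equiv0$ is nondecreasing and $U(0+)=0$. The function $\phi$ is analytic off $(-\infty,0]$. Replacing $(\Delta,\phi)$ by $(t\Delta,t\phi)$ defines $Y^t$ for every real $t>0$. Its CDF is continuous, and strictly increasing on $[t\Delta,\infty)$ [15]. Thorin proved that all Pareto and lognormal laws are GGCs [14].

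We call a GGC *Thorin log-concave* if $y\mapsto U(e^y)$ is log-concave. This property is unchanged by shifting or scaling $X$. It holds for shifted exponential and gamma laws, where $U\propto\mathbf 1\{u\ge u_0\}$. It also holds for inverse Gaussian and tempered stable laws, where $U\propto(u-u_0)_+^{\beta}$ with $0<\beta<1$.

## III. Performance Metric and Problem Statement

### A. Performance Metric: Job Completion Time

The expected job completion time is $T_n=\sum_g\mathbb E[Y^{b_g}_{k:n}]$, where $Y^b_{k:n}$ is the $k$-th smallest of $n$ independent copies of $Y^b$. Let $Q_t=Q_t(R)$ be the $R$-quantile of $Y^t/t$. If $X$ is Thorin log-concave and $k/n\to R\in(0,1)$, then
$$
T_n\to T=\sum_g b_g\,Q_{b_g}(R). \tag{2}
$$

To justify (2), note that $Y^b_{k:n}/b\to Q_b$ in probability. Log-concavity gives $U(u)=O(u^\delta)$ near $0$ for some $\delta\in(0,1)$. Hence
$$
(1-e^{-1})\Pr(Y^b-b\Delta>x)\le b\,\phi(1/x)=O(x^{-\delta}).
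$$
Uniform integrability then follows from $\Pr(Y^b_{k:n}>x)\le2^n\Pr(Y^b>x)^{n-k+1}$.

If $\mu<\infty$, then $\mathbb E[Y^b_{k:n}]/b\to Q_b$ uniformly in $b$. Indeed, each quantile of $Y^b/b$ tends to $\mu$ as $b\to\infty$, and Markov's inequality gives a tail bound common to all $b$. In this case $T_n/T\to1$ uniformly over task sizes and schedules.

### B. Problem Statement and Summary of Results

We have two objectives. The first is to minimize $T$ over schedules for a fixed rate and task size (Table I). The second is to minimize $T$ over the rate and the schedule together (Table II). We write $\Phi$ for the standard normal CDF.

**Table I: Optimal Batch Size for Fixed Redundancy ($n\to\infty$)**

| Service time PDF | Unit batches are optimal for all $s$ iff | At higher rates |
|---|---|---|
| Any Thorin log-concave | $R\le\Pr(X\le\mu)$ | Unit batches if $s<s^*$, single batch if $s>s^*$ |
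| Pareto, $\alpha>1$ | $R\le1-(1-1/\alpha)^\alpha$ | Same rule |
| Lognormal | $R\le\Phi(\sigma/2)$ | Same rule |

**Table II: Asymptotically Optimal Strategy ($n\to\infty$, then $l\to\infty$)**

| Service time PDF | Low straggling | High straggling |
|---|---|---|
| Pareto | $\alpha>\alpha^*$: single batch, $R\to1$ | $1<\alpha\le\alpha^*$: unit batches, $R=\frac{\alpha}{\alpha+1}$ |
| Lognormal | $\sigma<\sigma^*$: single batch, $R\to1$ | $\sigma\ge\sigma^*$: unit batches, $R=\Phi(z)$ with $\frac{\Phi'(z)}{\Phi(z)}=\sigma$ |

For Pareto service with $\alpha\le1$, the average $Y^b/b$ is stochastically larger than $X$ [11]. Unit batches are then optimal for all $n$ and $k$.

## IV. Thorin Log-Concave Service Time

### A. Optimum Batch Size and Redundancy

A shift adds the same constant to every $Q_t$, so we take $\Delta=0$ in this subsection. We first write the CDF of $Y^t/t$ so that $t$ appears only in an exponential kernel. The contour below is the *spine* of [16], and its description follows Biane's treatment of a similar curve [17].

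Fix $x>0$ and put $\psi(\zeta)=x\zeta-\phi(\zeta)$. For $\zeta=\xi+i\eta$, (1) gives
$$
\phi(\zeta)=\zeta\, m(\zeta)+|\zeta|^2\int_0^\infty\frac{U(u)\,du}{u|\zeta+u|^2},
\qquad m(\zeta)=\int_0^\infty\frac{U(u)\,du}{|\zeta+u|^2}. \tag{3}
$$
Thus $\operatorname{Im}\psi=\eta(x-m)$. By dominated convergence, $m(\zeta)$ and $\phi(\zeta)/\zeta$ tend to $0$ as $|\zeta|\to\infty$, uniformly in each sector $|\arg\zeta|\le\pi-\epsilon$.

Let $u_0=\inf\{u:U(u)>0\}$. On the real axis, $m$ is infinite to the left of $-u_0$. On $[-u_0,\infty)$ it decreases continuously to $0$, possibly from $\infty$. Let $\xi_0$ be the least real number with $m(\xi_0)\le x$.

Since $\partial_\eta m<0$ for $\eta>0$, each $\xi<\xi_0$ has a unique $\eta(\xi)>0$ with $m(\xi+i\eta(\xi))=x$. These points form a smooth arc. The arc ends at $\xi_0$, because $m(\xi_0+i\epsilon)<x$ for all $\epsilon>0$. Let $\mathcal C$ be the union of the arc and $[\xi_0,\infty)$. It is the lower boundary of $\Omega=\{\zeta:\eta\ge0,\ m(\zeta)\le x\}$.

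**Lemma 1.** *For every GGC, $-\psi$ maps $\mathcal C$ homeomorphically onto $\mathbb R$. Let $\zeta(r)$ be the inverse map and $\theta(r)=\arg\zeta(r)$. Then $\theta$ is continuous on $(0,\infty)$, $\theta(r)\to\pi$ as $r\to\infty$, and*
$$
\Pr(Y^t\le xt)=\frac1\pi\int_0^\infty te^{-tr}\theta(r)\,dr\qquad\text{for all }t>0. \tag{4}
$$

*Proof.* For $\zeta,\zeta'\in\Omega$, the Cauchy–Schwarz inequality gives
$$
|\phi(\zeta)-\phi(\zeta')|=|\zeta-\zeta'|\,\Big|\int_0^\infty\frac{U(u)\,du}{(\zeta+u)(\zeta'+u)}\Big|\le x|\zeta-\zeta'|.
$$
So $\psi$ is Lipschitz on $\Omega$. It is real on $\mathcal C$.

On $(\xi_0,\infty)$ we have $\psi'=x-m>0$, and $\psi\to\infty$. On the arc, $\operatorname{Re}\psi'=-\eta\,\partial_\eta m>0$. The derivative of $\psi(\xi+i\eta(\xi))$ is real, so it equals $|\psi'|^2/\operatorname{Re}\psi'>0$. Hence $\psi$ increases strictly along $\mathcal C$ from left to right.

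On the arc, $-\psi$ equals the second term of $\phi$ in (3). As $|\zeta|\to\infty$, the range $u>2|\zeta|$ contributes $o(1)$ to $m(\zeta)=x$. Therefore $-\psi\ge(x-o(1))|\zeta|/2$, which proves the first claim. The limit $\theta\to\pi$ follows from the decay of $m$ in sectors. Since $\psi(0)=0$, we have $\zeta(r)\ne0$ for $r>0$, so $\theta$ is continuous there. Since $\psi\le0$ on the arc and on $\mathcal C\cap(-\infty,0]$, we have $\theta(r)=0$ for $r<0$.

Now take $c>\max(0,\xi_0)$. Laplace inversion gives
$$
\Pr(Y^t\le xt)=\frac1\pi\operatorname{Im}\int_c^{c+i\infty}e^{t\psi(\zeta)}\frac{d\zeta}\zeta .
$$
By (1), $\partial_\eta\operatorname{Re}\psi=\operatorname{Im}\phi'<0$ for $\eta>0$. Hence $e^{t\psi}$ is bounded on $\Omega\cap\{\xi\le c\}$. It also tends to $0$ along every ray with angle in $(\pi/2,\pi)$. By dominated convergence, the integrals over large circular arcs joining the vertical line to $\mathcal C$ tend to $0$.

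We may therefore integrate from $c$ through the interior of $\Omega$ to a point of the arc, and then along the arc. Integration by parts gives
$$
\Pr(Y^t\le xt)=-\frac1\pi\operatorname{Im}\int\log\zeta\;d\big(e^{t\psi(\zeta)}\big),
$$
since the boundary term is real at $c$ and zero at infinity. As $\psi'$ is bounded on $\Omega$ and the logarithm is integrable at $0$, the first part of the path can be moved onto $\mathcal C$. Substituting $r=-\psi$ gives (4). ∎

The next lemma is where log-concavity enters. Its proof is Ibragimov's convolution argument [18].

**Lemma 2.** *If $X$ is Thorin log-concave and $0<\omega<\pi$, then $\theta(r)=\omega$ has at most two solutions $r>0$.*

*Proof.* Each solution is a distinct point of the ray $\arg\zeta=\omega$ at which $m=x$. On this ray,
$$
N(y):=m(e^{y+i\omega})=\int_{\mathbb R}A(y-w)\,\kappa(w)\,dw,
$$
where $A(y)=e^{-y}U(e^y)$ is log-concave and $\kappa(w)=(1+2e^w\cos\omega+e^{2w})^{-1}$.

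If $\cos\omega\ge0$, then $N$ is strictly decreasing. Otherwise $\kappa'$ changes sign once, from $+$ to $-$, at some $w_0$. For $y'>y$, log-concavity gives
$$
\big[A(y'-w)A(y-w_0)-A(y-w)A(y'-w_0)\big]\kappa'(w)\le0\quad\text{for all }w.
$$
Integrating, we get $A(y-w_0)N'(y')\le A(y'-w_0)N'(y)$. If $A(y-w_0)=0$, then $A(y-w)=0$ for $w\ge w_0$, and so $N'(y)>0$. Thus $N'(y)\le0$ implies $N'(y')\le0$ for all $y'>y$.

So $N$ is monotone or unimodal. It is also real-analytic and nonconstant, and therefore takes each value at most twice. ∎

**Theorem 1.** *Let $X$ be Thorin log-concave and $0<R<1$. For all real $0<t_1<t_2<t_3$,*
$$
Q_{t_2}(R)>\min\{Q_{t_1}(R),\,Q_{t_3}(R)\}.
$$

*Proof.* We use the variation-diminishing property of the exponential kernel [19]. Take $x=Q_{t_2}$ in Lemma 1 and put
$$
D(t)=\frac{\Pr(Y^t\le xt)-R}{t}=\int_0^\infty e^{-tr}\Big(\frac{\theta(r)}\pi-R\Big)dr .
$$
The function $\theta/\pi-R$ is continuous, has at most two zeros, and is eventually positive. It is negative somewhere, because $D(t_2)=0$. Hence there are $0\le r_1<r_2<\infty$ such that it is negative almost everywhere in $(r_1,r_2)$ and positive almost everywhere outside.

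Choose $c_1,c_3$ so that $c_1e^{(t_2-t_1)r}+c_3e^{-(t_3-t_2)r}=1$ at $r_1$ and $r_2$. Both constants are positive, since one exponential increases and the other decreases. By strict convexity,
$$
c_1e^{-t_1r}+c_3e^{-t_3r}-e^{-t_2r}
$$
has the same sign as $\theta/\pi-R$ almost everywhere. Therefore $c_1D(t_1)+c_3D(t_3)>D(t_2)=0$. So $D(t_i)>0$, and hence $Q_{t_i}<x$, for $i=1$ or $i=3$. ∎

**Theorem 2.** *Let $X$ be Thorin log-concave, $0<R<1$, and $s\ge2$.*

1. *Every schedule other than unit batches and the single batch has $T>s\min\{Q_1,Q_s\}$. If $s$ is fixed and $k/n\to R$, then for all large $n$ every minimizer of $T_n$ is one of these two schedules.*
2. *If $R\le\Pr(X\le\mu)$, unit batches uniquely minimize $T$ for every $s$.*
3. *Otherwise there is a finite $s^*=s^*(R)\ge1$ such that the unique minimizer of $T$ is unit batches for $s<s^*$ and the single batch for $s>s^*$.*

*Proof.* By Theorem 1, $Q_b\ge\min\{Q_1,Q_s\}$ for $1\le b\le s$, with strict inequality for $1<b<s$. Every non-extreme schedule contains such an intermediate $b$. There are finitely many schedules, so (2) gives part 1.

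By the law of large numbers, $Q_b\to\mu$. Letting $t_3\to\infty$ in Theorem 1 gives
$$
Q_b\ge\min\{Q_1,\mu\}\qquad\text{for all }b\ge1. \tag{5}
$$
In part 2 we have $Q_1\le\mu$, so $Q_s>\min\{Q_1,Q_{s+1}\}=Q_1$.

In part 3 we have $Q_1>\mu$, so $s^*=\inf\{t>1:Q_t\le Q_1\}$ is finite. If $s<s^*$, then $Q_s>Q_1$. If $s>s^*$, some $t\in(1,s)$ has $Q_1\ge Q_t>\min\{Q_1,Q_s\}$, and so $Q_s<Q_1$. ∎

In particular, the single batch is optimal for every task size exactly when $Q_2\le Q_1$. For shifted exponential service this recovers the threshold $R'\approx0.72$ of [1].

<u>Example:</u> Being a GGC is not enough at any rate $R>1/2$. Let $X=\Gamma_c/c+\Gamma_\epsilon/\epsilon$, where $\Gamma_c$ and $\Gamma_\epsilon$ are independent unit-scale gamma variables with shapes $c$ and $\epsilon$. For large $c$, the central limit theorem gives $Q_2<Q_1<2$ for the first summand alone. These inequalities persist for small $\epsilon$, because $\Gamma_\epsilon/\epsilon\to0$ in probability. But $Q_s\to\mu=2$. So batches of size two beat both extremes for all large even $s$.

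### B. Optimize Expected Job Completion Time

We now choose the rate as well. The feasible rates in $(0,1)$ are $R=l/s$ with integer $s>l$. Put
$$
\gamma=\inf_{0<R<1}\frac{Q_1(R)}R .
$$

**Theorem 3.** *Let $X$ be Thorin log-concave. Every feasible rate and schedule has $T\ge l\min\{\gamma,\mu\}$. As $l\to\infty$, this bound is attained up to a factor $1+o(1)$, by unit batches if $\gamma\le\mu$ and by the single batch with $R\to1$ if $\gamma>\mu$. (If $\gamma=0$, this means $T/l\to0$.)*

*Proof.* By (2) and (5), $T\ge(l/R)\min\{Q_1(R),\mu\}\ge l\min\{\gamma,\mu\}$. Now fix $R$, put $s=\lceil l/R\rceil$, and let $l\to\infty$. Then $T/l$ tends to $Q_1(R)/R$ for unit batches and to $\mu/R$ for the single batch. Take the infimum over $R$. ∎

### C. A Test for Log-Concavity

To apply these theorems, we need a way to verify their hypothesis. Let $X$ be a GGC. On the strip $|\operatorname{Im}z|<\pi$, define
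$$
L(z)=e^{-\phi(e^z)},\qquad P(z)=-\frac{L'(z)}{L(z)}=\int_0^\infty\frac{dU(u)}{1+ue^{-z}} .
$$
Suppose that $L$ extends analytically across the line $\operatorname{Im}z=\pi$. Put $\ell(y)=L(y+i\pi)$, and suppose that
$$
W:=-\operatorname{Im}(\ell'\bar\ell)>0\quad\text{on }\mathbb R .
$$
Then $\ell$ has no zeros, and $P(y+i\pi)=p(y)+iq(y)$ with $q=W/|\ell|^2>0$. The Stieltjes–Plemelj formulas give
$$
U(e^y)=\frac1\pi\int_{-\infty}^y q,\qquad p(y)=\langle q(y+\cdot),K\rangle,\qquad K(w)=\mathrm{p.v.}\,\frac1{\pi(1-e^w)}. \tag{6}
$$
Put $h=\log q$ and $V=-\log W$. Since $(\log|\ell|)'=-p$,
$$
h'=2p-V'. \tag{7}
$$
The primitive of a log-concave function is log-concave. By (6), **$X$ is Thorin log-concave if $h''\le0$.** The next lemma controls the nonlocal term $p$ at extreme points.

**Lemma 3.** *In this setting, assume that $q$ and $q'$ are bounded. Fix $y_0$, and put $a=h'(y_0)$, $M=h''(y_0)$, and $\partial=d/dy$.*

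1. *If $h'$ has a global minimum at $y_0$, then $p''-ap'\le0$ at $y_0$.*
2. *Let $j\in\{0,1\}$. If $M>0$ and $e^{-jy}h''(y)$ has a global maximum at $y_0$, then at $y_0$*
$$
(\partial-j)(\partial-a)p'\ \ge\ 2Mp'-(1-j)\frac M\pi\sup q .
$$

*Proof.* Translate so that $y_0=0$, and put $f=q'-aq=q(h'-a)$. Differentiating (6) gives, at $0$,
$$
p'=-\langle q,K'\rangle,\qquad p''-ap'=-\langle f,K'\rangle,\qquad(\partial-j)(\partial-a)p'=\langle f,K''+jK'\rangle .
$$
The derivatives of $K$ are distributions that decay exponentially at infinity. Away from $0$,
$$
K'=\frac1{4\pi\sinh^2(w/2)}>0,\qquad K''+jK'=\big(j-\coth(w/2)\big)K'.
$$
The second function has the sign of $-w$.

In part 1, $f\ge0$ has a double zero at $0$. So $\langle f,K'\rangle$ is an ordinary nonnegative integral.

In part 2, put $\chi(w)=\int_0^we^{jv}dv$. The function $h''(w)-Me^{jw}$ is nonpositive and has a double zero at $0$. Hence $f-Mq\chi=q(h'-a-M\chi)$ has a triple zero at $0$ and the weak sign of $-w$. Its pairing with $K''+jK'$ is an ordinary nonnegative integral, so
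$$
\langle f,K''+jK'\rangle\ge M\langle q,\chi(K''+jK')\rangle .
$$

For $j=1$, two differentiations of $(1-e^w)K=1/\pi$ yield the distributional identity $(e^w-1)(K''+K')=-2K'$. The right side above is then $2Mp'$.

For $j=0$, we have $wK''=(wK)''-2K'$. The function $wK=w/(\pi(1-e^w))$ is smooth and concave, and its slope falls from $1/\pi$ to $0$. So $\langle q,(wK)''\rangle\ge-\sup q/\pi$, which gives the claim. ∎

## V. Pareto Service Time

In this section $\Pr(X>x)=(\Delta/x)^\alpha$ for $x\ge\Delta>0$.

**Theorem 4.** *Every Pareto distribution with $\alpha>1$ is Thorin log-concave. Hence Theorems 1–3 apply to it.*

*Proof.* Scale so that $\Delta=1$, and write $\zeta=e^z$. Then
$$
L(z)=\alpha\int_0^\infty e^{-\zeta x}(1+x)^{-\alpha-1}dx=\mathbb E\,\frac{\Gamma_\alpha}{\Gamma_\alpha+\zeta}.
$$
Rotating the path of integration to $\arg x=-3\pi/4$ continues $L$ to $\pi/4<\operatorname{Im}z<5\pi/4$.

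Integration by parts in the first expression gives $L'=(\alpha+\zeta)L-\alpha$. Stieltjes inversion in the second gives $\operatorname{Im}\ell=-\pi e^{\alpha y-e^y}/\Gamma(\alpha)$. Therefore
$$
W=-\alpha\operatorname{Im}\ell=\frac{\pi\alpha}{\Gamma(\alpha)}\,e^{\alpha y-e^y}>0,\qquad V''=e^y .
$$

Dominated convergence in the rotated integral shows that $L=1-\zeta/(\alpha-1)+o(\zeta)$ as $\zeta\to0$, and that $\zeta L\to\alpha$ as $\zeta\to\infty$. Both limits are uniform in a strip around $\operatorname{Im}z=\pi$. By Cauchy's estimates, $P$ and $P'$ equal $\zeta/(\alpha-1)+o(\zeta)$ at the first end, while $P\to1$ and $P'\to0$ at the second. Thus $q$ and $q'$ are bounded. By (7),
$$
e^{-y}h''=2e^{-y}p'-1,
$$
and this function has the negative limits $-1-2/(\alpha-1)$ and $-1$ at $-\infty$ and $+\infty$.

Suppose that $h''$ is positive somewhere. Then $e^{-y}h''$, and with it $e^{-y}p'$, has a global maximum at some $y_0$ with $M=h''(y_0)>0$. At that point $(\partial-1)p'=0$ and $(\partial-1)^2p'\le0$. Hence
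$$
(\partial-1)(\partial-a)p'=(\partial-1)^2p'+(1-a)(\partial-1)p'\le0 .
$$
Lemma 3 with $j=1$ says that the same quantity is at least $2Mp'=M(M+e^{y_0})>0$. This contradiction shows that $h''\le0$. ∎

<u>Optimal Strategy:</u> Here $\mu=\Delta\alpha/(\alpha-1)$, which gives the entry in Table I. The ratio $Q_1(R)/R=\Delta(1-R)^{-1/\alpha}/R$ is smallest at $R=\alpha/(\alpha+1)$. With $\nu=1/\alpha$,
$$
\log(\gamma/\mu)=\nu\log(1+1/\nu)+\log(1-\nu^2).
$$
This function is strictly concave on $(0,1)$. It starts from $0$ with infinite slope and ends at $-\infty$, so it has exactly one zero. Thus $\gamma\le\mu$ exactly when $\alpha\le\alpha^*$, where $\alpha^*\approx1.48$ solves
$$
(\alpha-1)(\alpha+1)^{1+1/\alpha}=\alpha^2 .
$$

## VI. Lognormal Service Time

In this section $\log X$ is normal with variance $v=\sigma^2>0$. By scaling, we take its mean to be $0$. Let $g_v$ be the centered Gaussian density of variance $v$. Then
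$$
L(z)=\int_{\mathbb R}g_v(z-w)\exp(-e^w)\,dw \tag{8}
$$
is entire and satisfies the heat equation $\partial_vL=\frac12L''$. We will use $v$ as a time variable.

The function $W$ is no longer elementary, so we first establish its shape. We use a formula of Yor [20]. For a standard Brownian motion $B$ and $t>0$, the pair $\big(\int_0^te^{2B_\tau}d\tau,\ B_t\big)$ has density
$$
\frac1u\exp\Big(-\frac{1+e^{2x}}{2u}\Big)\,\vartheta_t(e^x/u)\qquad\text{at }(u,x), \tag{9}
$$
where
$$
\vartheta_t(\rho)=\frac{\rho}{\sqrt{2\pi^3t}}\int_0^\infty e^{(\pi^2-c^2)/(2t)}\,e^{-\rho\cosh c}\sinh c\,\sin\frac{\pi c}t\,dc .
$$
The function $\vartheta_t$ is bounded and real-analytic on $(0,\infty)$. By (9), it is nonnegative and not identically zero.

**Lemma 4.** *For the lognormal distribution, $W>0$, $V''\ge1/v$, and $V'''\ge0$.*

*Proof.* Let $\mathcal K_t$ be the class of smooth functions $e^{-F}$ on $\mathbb R$ with $F''\ge1/t$ and $F'''\ge0$.

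*Step 1: if $f\in\mathcal K_t$, then $f*g_\delta\in\mathcal K_{t+\delta}$.* The two parts of this step are standard in the study of log-concavity [21] and of the GHS inequality [22]. Fix $y$. Let $Z$ be the centered version of a variable with density proportional to $f(\cdot)\,g_\delta(y-\cdot)$. Write the density of $Z$ as $e^{-H}$, and put $\kappa_i=\mathbb EZ^i$. The second and third derivatives of $-\log(f*g_\delta)$ at $y$ are
$$
\delta^{-1}-\kappa_2\delta^{-2}\qquad\text{and}\qquad-\kappa_3\delta^{-3}.
$$
Integration by parts gives $1=\mathbb E[ZH'(Z)]\ge(1/t+1/\delta)\kappa_2$. So the first expression is at least $1/(t+\delta)$.

The polynomial $\Pi(Z)=Z^2-(\kappa_3/\kappa_2)Z-\kappa_2$ is orthogonal to $1$ and $Z$, and it has two real roots. The convex function $H'$, minus its linear interpolant at these roots, has the weak sign of $\Pi$. Hence
$$
0\le\mathbb E[H'(Z)\Pi(Z)]=\mathbb E[\Pi'(Z)]=-\kappa_3/\kappa_2 .
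$$
So the second expression is nonnegative.

*Step 2: $y\mapsto\vartheta_t(e^y)$ belongs to $\mathcal K_t$.* Let $\beta$ be a Brownian bridge from $y$ to $y'$ in time $t$, and put
$$
S(y,y')=g_t(y'-y)\,\mathbb E\exp\Big(-\tfrac12\int_0^te^{2\beta_\tau}d\tau\Big).
$$
Replace the time integral by a Riemann sum with step $\delta=t/N$. The resulting function of $y$ is built from $g_\delta(\cdot-y')$ by $N-1$ convolutions with $g_\delta$, alternating with multiplications by $\exp(-\delta e^{2y}/2)$. These multiplications preserve each class, so by Step 1 the function lies in $\mathcal K_t$. It converges pointwise to $S(\cdot,y')$ as $N\to\infty$.

By (9), with $x=y'-y$ and $e^x/u=e^{y+c}$,
$$
S(y,y')=\int_{\mathbb R}\exp\Big(-e^{y'}\cosh c-\tfrac12e^{2y-y'+c}\Big)\,\vartheta_t(e^{y+c})\,dc .
$$
Divide by $\int\exp(-e^{y'}\cosh c)\,dc$ and let $y'\to\infty$. The weight concentrates at $c=0$, so the ratio tends to $\vartheta_t(e^y)$.

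For smooth positive $f$, membership in $\mathcal K_t$ is equivalent to
$$
f(y-d)f(y+d)\le e^{-d^2/t}f(y)^2,\qquad f(y+3d)f(y+d)^3\le f(y+2d)^3f(y)
$$
for all $y$ and all $d>0$. These inequalities survive both pointwise limits. In particular, $\vartheta_t(e^y)$ is log-concave. Being analytic and not identically zero, it is positive everywhere. This completes Step 2.

*Step 3.* By (8),
$$
W(y)=\operatorname{Im}\iint g_v(u_1-i\pi)\,g_v(u_2+i\pi)\,e^{y+u_1}\exp\big(-e^{y+u_1}-e^{y+u_2}\big)\,du_1\,du_2 .
$$
Put $u_1=u+c$, $u_2=u-c$, and $t=v/2$. The Gaussian factors and the Jacobian combine to $g_t(u)\,g_t(c-i\pi)$. Moreover,
$$
\operatorname{Im}g_t(c-i\pi)=e^{\pi^2/(2t)}g_t(c)\sin(\pi c/t)
$$
is odd in $c$, so the factor $e^c$ can be replaced by $\sinh c$. We obtain
$$
W(y)=\pi\int_{\mathbb R}g_t(u)\,\vartheta_t(2e^{y+u})\,du .
$$
Steps 1 and 2 now give $W\in\mathcal K_{2t}=\mathcal K_v$. ∎

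**Lemma 5.** *For the lognormal distribution, $q$ and $q'$ are bounded, $h'\ge0$, and $q\le\pi/v$. Moreover, $\limsup_{|y|\to\infty}h''\le0$, uniformly for $v$ in compact subsets of $(0,\infty)$.*

*Proof.* All limits below are uniform for bounded complex $\xi$ and for $v$ in compact sets. By (8),
$$
L(y+\xi)=\int_{\mathbb R}g_v(u-\xi)\exp(-e^{y+u})\,du .
$$
This tends to $1$ as $y\to-\infty$, so $P(y+i\pi)$ and its derivatives tend to $0$. By (7) and Lemma 4, $h'\to\infty$ and $\limsup h''\le-1/v$ at this end.

For $y\to\infty$, let $u_*$ solve $-u_*/v=e^{y+u_*}=:\lambda$, so that $\lambda\to\infty$. Then
$$
L(y+\xi)=L(y)\,e^{(2u_*\xi-\xi^2)/(2v)}\,\mathbb E\,e^{\xi Z/v},
$$
where $Z$ has density proportional to $\exp\big(-w^2/(2v)-\lambda(e^w-1-w)\big)$. This law concentrates at $0$, and the last factor tends to $1$. By Cauchy's estimates, $P(y+\xi)-(\xi-u_*)/v$ and its derivatives tend to $0$. Taking $\xi=i\pi$ gives $q\to\pi/v$ and $q',q''\to0$. Hence $h',h''\to0$ at this end, and $q$ and $q'$ are bounded.

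If $h'$ were negative somewhere, it would have a global minimum $a<0$. At that point $h''=0$ and $h'''\ge0$. Then (7) and Lemma 4 give $2p'=V''>0$ and $2p''=h'''+V'''\ge0$. So $p''-ap'>0$, contrary to Lemma 3. Thus $q$ is nondecreasing, and it is at most its limit $\pi/v$. ∎

**Theorem 5.** *Every lognormal distribution is Thorin log-concave. Hence Theorems 1–3 apply to it, with or without a shift.*

*Proof.* We use a parabolic maximum principle that needs no initial condition, as in Li–Yau estimates [23]. The heat equation for $L$ gives $\partial_vP=\frac12P''-PP'$. Its imaginary part on the line $\operatorname{Im}z=\pi$ is $\partial_vq=\frac12q''-(pq)'$. Hence
$$
\partial_vh=\tfrac12\big(h''+h'^2\big)-ph'-p',
$$
and, after two differentiations in $y$,
$$
\partial_vh''=\tfrac12h''''+(h'-p)h'''+(h'')^2-h'p''-2p'h''-p'''. \tag{10}
$$

Suppose that, for some $v$, the function $h''$ has a global maximum $M>0$ at $y_0$. Put $a=h'(y_0)$, which is nonnegative by Lemma 5. At $y_0$ we have $h'''=0$ and $h''''\le0$. By (7) and Lemma 4,
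$$
2p'=M+V''\ge M+\frac1v,\qquad2p''=V'''\ge0 .
$$
Lemma 3 with $j=0$, together with $q\le\pi/v$, gives
$$
p'''\ge ap''+2Mp'-\frac Mv .
$$
Substituting these bounds into (10), we find that at $y_0$
$$
\partial_vh''\le M^2-2ap''-4Mp'+\frac Mv\le-M^2-\frac Mv . \tag{11}
$$

Fix $v_0>0$, and for $v>v_0$ put
$$
E(v)=\frac2{v\log(v/v_0)},\qquad\text{so that}\qquad E'=-\frac{E^2}2-\frac Ev .
$$
We claim that $h''(y,v)<E(v)$ for all $y$ and all $v>v_0$. By Lemma 5, $h''$ is bounded above for $v$ in compact sets. So the claim holds for $v$ close to $v_0$.

If the claim fails later, the uniform limits in Lemma 5 give a first time $v$ and a point $y_0$ at which $h''=E(v)$. This point is a global maximum in $y$, and there
$$
\partial_vh''\ge E'(v)>-E^2-\frac Ev .
$$
This contradicts (11) and proves the claim. Finally, fix $v$ and let $v_0\to0$. Then $E(v)\to0$, so $h''\le0$. ∎

<u>Optimal Strategy:</u> For the unshifted law, $\mu=e^{\sigma^2/2}$ and $\Pr(X\le\mu)=\Phi(\sigma/2)$. Writing $R=\Phi(z)$ gives
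$$
\log(\gamma/\mu)=\min_z\{\sigma z-\log\Phi(z)\}-\frac{\sigma^2}2 ,
$$
and the minimizer $z(\sigma)$ solves $\Phi'(z)/\Phi(z)=\sigma$. The right side is strictly concave in $\sigma$. It tends to $0$ as $\sigma\to0$, where its slope $z(\sigma)-\sigma$ tends to $+\infty$. It is also at most $\log2-\sigma^2/2$. Hence it has exactly one positive zero, $\sigma^*\approx1.11$, and $\gamma\le\mu$ exactly when $\sigma\ge\sigma^*$. With Theorem 3, this completes Table II.
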